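# Controlled rank-dependent diffusions and Skorokhod problems with fuel-driven boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reflected diffusions whose domain, reflection directions and covariance depend on the whole vector of their own boundary local times. The covariance is nondegenerate and may jump across finitely many hypersurfaces transversal to the noise; the data are otherwise $C^4$. We prove weak existence and uniqueness in every dimension, provided that the reflection matrix is completely-$\mathcal S$, no face is redundant, and no discontinuity is tangent to a face. A redundant face can destroy uniqueness. We apply this to the controlled rank-dependent SDEs of the Guo–Tang–Xu finite fuel game, with $N\ge3$ players, positive volatilities, smooth thresholds and transversal ties. On every resource network these SDEs are well posed in law until they hit an explicit set of degenerate vertices. That set is not reached from outside when, for instance, the volatilities are equal.

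## 1. Introduction

In the finite fuel problem of Beneš, Shepp and Witsenhausen [5], a Brownian particle is kept in an interval that widens as fuel is spent. Guo, Tang and Xu [12] introduced an $N$-player version in which the players draw on $M$ tanks through a network. Under their strategies the state is reflected in a polyhedron, and each push moves the faces of all players who share a tank with the one who pushes.

They construct a weak solution of this Skorokhod problem. They then embed it in a class of *controlled rank-dependent SDEs*, whose coefficients are assigned by ranking functions of position and fuel. Uniqueness is left open [12, Section 7.2]. Without it, a profile of feedback strategies need not determine the players' costs.

Three difficulties occur together. The covariance is discontinuous, the reflection is oblique at corners, and the fuel carries no noise. The last is special to this model. A fuel coordinate stays frozen until its own face is touched. Harmonic functions may therefore be merely measurable in it, and Harnack's inequality fails.

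**Main contributions.** (i) Theorem 2.2 gives weak existence and uniqueness for diffusions with any number of fuel variables, discontinuous covariance and completely-$\mathcal S$ reflection, under the transversality conditions A1–A2 below. Neither the fuel dependence nor the jumps of the covariance need be small.

(ii) Theorem 2.3 answers the question of [12] for uniqueness in law on every network, under H1–H2 and up to the hitting time of the degenerate vertices. It also gives three conditions under which that time is infinite. One of them covers the reflected Brownian dynamics of [12], with smooth thresholds, for every $N\ge3$ and every amount of fuel.

(iii) Proposition 2.4 shows that the completely-$\mathcal S$ condition alone is not enough when the boundary moves.

(iv) The proof carries a quantitative stability estimate through an induction on the number of walls. The estimate needs no regularity in the fuel. It yields a substitute for Harnack's inequality at the next corner, which in turn yields stability there.

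We do not address pathwise uniqueness, which can fail under our assumptions even in a fixed quadrant [3]. Our results concern arbitrary smooth decreasing thresholds, and neither use nor assert that they form an equilibrium.

**Related work.** For measurable uniformly elliptic coefficients, uniqueness in law can fail [18]. Bass and Pardoux [4] proved it for coefficients that are constant on polyhedra, which covers the classical rank-based models; see [11] for recent work on state-dependent ones. Taylor and Williams [24] and Dai and Williams [8] treated constant data in fixed polyhedra. Curved domains are treated in [9] under stronger conditions on the reflection, and in [7] in the plane. Ranks and reflection are combined for two particles in [13]. The existence result of [12] rests on [15].

Boundaries moved by local times are well understood in dimension one, through perturbed Brownian motion [6, 20, 26]. We know of no earlier multidimensional uniqueness theorem for them under the completely-$\mathcal S$ condition.

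Several ideas are borrowed. Induction over corners and the analysis of excursions from them come from [4, 24]. Regularity by blow-up and a Liouville theorem follows [22, 23]. Harnack inequalities with tails are familiar for nonlocal operators [16]. We also use the balayage formula [1] and Watanabe's time change [14, Section IV.7].

**Notations and organization.** $B(z,\rho)$ is a ball, $B_\rho=B(0,\rho)$, and $\operatorname{osc}$ denotes oscillation. Section 2 states the results. Section 3 reduces uniqueness to a stability estimate, which is proved in Sections 4 and 5. Section 6 returns to the games and gives the counterexample.

## 2. Problem Setup

**Controlled dynamics.** Let $N\ge3$ and $A=(a_{ij})\in\{0,1\}^{N\times M}$. For positions $x\in\mathbb R^N$ and fuel levels $y\in\mathbb R_+^M$, put
$$\tilde x^i=x^i-\frac1{N-1}\sum_{j\ne i}x^j,\qquad \bar y^i=\sum_j a_{ij}y^j .$$
Let $\pi_i(x,y)$ be the rank of $F^i(x,y)$ among Borel functions $F^1,\dots,F^N$, with ties broken by index. The dynamics are
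$$dX^i=b_{\pi_i}dt+\sigma_{\pi_i}dB^{\pi_i}+d\xi^{i,+}-d\xi^{i,-},\qquad dY^j=-\sum_i\frac{a_{ij}Y^j}{\bar Y^i}\,(d\xi^{i,+}+d\xi^{i,-}).\tag{2.1}$$
The controls start at $0$ and are continuous and nondecreasing. While $\bar Y^i>0$,
$$|\tilde X^i|\le g_i(\bar Y^i),\qquad \xi^{i,\pm}\text{ increases only when }\tilde X^i=\mp g_i(\bar Y^i).\tag{2.2}$$
Afterwards $\xi^{i,\pm}$ are constant. The pooling game $C_p$ has one tank, the dividing game $C_d$ has $A=I$, and game $C$ has a general $A$.

**H1.** All $\sigma_j>0$. Each $g_i\in C^4([0,\infty))$ satisfies $g_i>0$ and $g_i'<0$.

**H2.** There are finitely many $C^4$ functions $\psi(x,y)$ whose signs determine the ranking wherever none of them vanishes. At each zero of such a $\psi$, the vector $\nabla_x\psi$ is nonzero, and it is not parallel to $\nabla\tilde x^i$ if $|\tilde x^i|=g_i(\bar y^i)$.

The threshold $f_N^{-1}$ of [12] satisfies H1 when the running cost is smooth. H2 holds for $F^i=x^i$ and $F^i=|\tilde x^i|$. If $N\ge4$, it also holds for $F^i=|\tilde x^i-g_i(\bar y^i)|$ and $F^i=|\tilde x^i|-g_i(\bar y^i)$. This list includes the rank functions of [12]; see Section 6.1.

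**The general Skorokhod problem.** Write $z=(x,\theta)\in\mathbb R^d\times\mathbb R^m$, where $m\ge0$. A *system* on an open set $O$ consists of the following $C^4$ data.

- Functions $\psi_1,\dots,\psi_L$, called *walls*. The first $m$ are *faces* and the others are *interfaces*. The domain is $G=\{\psi_k\ge0\text{ for all }k\le m\}$.
- Vector fields $r_1,\dots,r_m:O\to\mathbb R^d$.
- A positive definite matrix field $\Sigma^\varsigma$ for each sign pattern $\varsigma$ of the interfaces.

The covariance $\Sigma(z)$ equals $\Sigma^\varsigma(z)$ where the pattern is $\varsigma$. On the walls it may take any locally bounded, locally uniformly elliptic Borel values. Let $b$ be locally bounded and Borel.

**Definition 2.1.** A *solution* is a continuous adapted $G$-valued process $Z=(X,\theta)$, defined until it leaves all compact subsets of $O$, such that each $\theta^k$ is nondecreasing and
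$$dX=b(Z)\,dt+\Sigma^{1/2}(Z)\,dB+\sum_k r_k(Z)\,d\theta^k,\qquad \psi_k(Z)\,d\theta^k=0 .$$

A wall is *active* at $z$ if it vanishes there. The reflection matrix is
$$\mathbf R_{jk}=\nabla_x\psi_j\cdot r_k+\partial_{\theta^k}\psi_j,\qquad j,k\le m.$$
We impose three conditions at each point of $G$.

**A1.** Every active wall has $\nabla_x\psi_l\ne0$.

**A2.** For each active face $k$ there is $v_k\in\mathbb R^d$ such that $\nabla_x\psi_k\cdot v_k=0$, $\nabla_x\psi_j\cdot v_k>0$ for the other active faces, and $\nabla_x\psi_l\cdot v_k\ne0$ for the active interfaces.

**A3.** The restriction of $\mathbf R$ to the active faces is completely-$\mathcal S$: each principal submatrix maps some positive vector to a positive vector.

The completely-$\mathcal S$ property is preserved by transposition. For constant data in an orthant it is necessary for existence [21].

**Theorem 2.2.** *Under A1–A3, there is a solution from every point of $G$, and its law is unique. The solutions form a strong Markov family.*

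For example, $\psi_k=\theta^k-x^k$ and $r_k=0$ give SDEs whose discontinuous coefficients depend on the running maxima of all coordinates.

Let $\mathcal V$ be the set of states of the game in which all $N$ players have fuel, all satisfy $|\tilde x^i|=g_i(\bar y^i)$, and exactly $N-1$ of the $\tilde x^i$ have the same sign.

**Theorem 2.3.** *Let $N\ge3$ and let $A$ be arbitrary. Assume H1, and assume H2 unless all $\sigma_j$ are equal. From every initial state outside $\mathcal V$ that satisfies the constraint in (2.2), the system (2.1)–(2.2) has a weak solution up to the hitting time $T_{\mathcal V}$. The law of $(X,Y,\xi)$ up to that time is unique. Moreover, $T_{\mathcal V}=\infty$ almost surely in each of the following cases:*

*(a) the game is $C_p$ and the thresholds are equal;*

*(b) $g_k(0)<\sum_{j\ne k}g_j(\bar Y^j_0)$ for every $k$;*

*(c) $(1-\frac1N)\sum_j\sigma_j^2\ge2\max_j\sigma_j^2$, which holds when the volatilities are equal.*

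**Proposition 2.4.** *There is a system with $d=2$, $\Sigma=I$, $b=0$, three linear faces with pairwise independent normals, and constant $r_k$, which satisfies A1 and A3 and has two solutions from the origin with different laws.*

## 3. Skorokhod Problem: Local Estimates and a Stability Criterion

By Girsanov's theorem we take $b=0$. We use two classical facts about Itô martingales with bounded, uniformly elliptic covariance [2, Chapters I and V].

- *Support theorem.* They follow a prescribed Lipschitz path to a prescribed accuracy with probability bounded below.
- *Krylov–Safonov estimate.* Started in a cube, they hit a compact subset of prescribed measure before leaving a neighborhood of the cube, with probability bounded below.

### 3.1. Cones and flat systems

A *cone* is a system on $\mathbb R^{d+m}$ with linear walls and constant $r_k,\Sigma^\varsigma$ that satisfies A1–A3 at the origin. Its *rank* is the dimension of the span of the $\nabla_x\psi_l$. Fix a cone. Constants $c,C>0$ may depend on it.

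Tilting one of the vectors $v_k$ gives $\nu\in\mathbb R^d$ with $\nabla_x\psi_k\cdot\nu>0$ for all faces and $\nabla_x\psi_l\cdot\nu\ne0$ for all walls. If $m=0$, any generic $\nu$ will do. We take $\nu$ so long that all faces increase strictly in each direction $(\nu,\pm e_k)$.

The *blow-up* of a system at $q$ by $\rho$ has data $\rho^{-1}\psi_l(q+\rho\,\cdot)$, $r_k(q+\rho\,\cdot)$ and $\Sigma^\varsigma(q+\rho\,\cdot)$. Its solutions are $(Z_{\rho^2t}-q)/\rho$.

A system is *$\eta$-flat on $B_1$* if $\nabla\psi_l$, $r_k$ and $\Sigma^\varsigma$ are within $\eta$ of those of the cone in $C^3(B_1)$. The values $\psi_l(0)$ are unrestricted. Flatness on other balls is defined by blow-up, and it passes to smaller balls. "Flat" means $\eta$-flat for a sufficiently small $\eta$, which will be reduced finitely many times. We extend the data of a flat system to the whole space, at the cost of a constant factor in $\eta$.

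A wall with no zero in a ball can be *deleted* there. For an interface we fix its sign. For a face, $\theta^k$ is constant, and we restrict to that slice. The result is flat with respect to one of finitely many *subcones*. Finally, put
$$D(z)=\max_{l\le L}|\psi_l(z)|.$$

**Lemma 3.1.** *Consider a system that is flat on $B_1$. Let $W$ be the martingale part of a solution $Z$.*

*(a) $|Z_t-Z_s|\le C\operatorname{osc}_{[s,t]}W$.*

*(b) $Z$ spends zero time on the walls. For each $\mu>0$ there is $\mu'>0$ such that, with probability at least $1/2$, $Z$ enters $\{\min_{k\le m}\psi_k\ge\mu'\}$ before time $1$ and before moving a distance $\mu$.*

*(c) For $\rho\le1$, the exit time from a ball of radius $\rho$, divided by $\rho^2$, has a uniformly exponential tail. If $L\ge1$, the same holds for the exit time from $\{D<\rho\}$.*

*(d) There is a solution from every point of $G$. If flat systems converge locally uniformly and the starting points converge, then their solutions are tight and every limit solves the limiting system.*

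*Proof.* We use the oscillation inequality [27, Theorem 5.1]. Let $\mathbf R$ be completely-$\mathcal S$ and let $w+\mathbf R\theta\ge0$. Suppose each $\theta^k$ is nondecreasing and increases only when the $k$-th coordinate of $w+\mathbf R\theta$ is at most $\epsilon$. Then $\operatorname{osc}\theta\le C(\operatorname{osc}w+\epsilon)$ on every interval.

Write $(\psi_k(Z))_{k\le m}=w+\mathbf R\theta$ with the matrix of the cone. Flatness gives $\operatorname{osc}w\le C\operatorname{osc}W+C\eta\operatorname{osc}\theta$, and (a) follows.

The bracket of $\psi_l(Z)$ grows at rate at least $c$. By (a) and Tanaka's formula, its local times at time $1$ have bounded means. Hence the expected time in $\{|\psi_l|\le\epsilon\}$ before time $1$ is at most $C\epsilon$. Together with (a) on a short time interval, this gives (b).

By (b), rescaled, and the support theorem, $Z$ leaves the faces and then travels a distance $C\rho$ in the direction $\nu$ within time $2\rho^2$, with probability at least $c$. Iteration gives (c).

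For existence, freeze $\Sigma$ on time steps of length $\epsilon$. Whenever a face is hit, let $J=\{k\le m:\psi_k\le\sqrt\epsilon\}$. Choose $w>0$ with $\mathbf R_{JJ}w>0$ and jump by $\epsilon\sum_{k\in J}w_k(r_k,e_k)$. The jump lands where every face is at least $c\epsilon$.

The oscillation inequality gives (a) up to $C\sqrt\epsilon$, and hence tightness. Any limit satisfies the reflection conditions and has a uniformly elliptic martingale part. The proof of (b) applies to it, so it spends zero time where $\Sigma$ is discontinuous. Its bracket is therefore $\int\Sigma(Z)\,dt$. The same argument proves the convergence statement. ∎

Parts (a), (b) and (d) do not use A2. The next lemma does.

### 3.2. Steering the fuel

**Lemma 3.2.** *For each $\mu\in(0,1)$ there are $K,c,\eta>0$ with the following property. Consider a system that is $\eta$-flat on $B_K$, with $|\psi_k(0)|\le1/\mu$ for $k\le m$, and let $z\in G\cap B_{1/\mu}$. Let $\Delta\subset B_{1/\mu}$ be a cube of side at least $\mu$ on which $\psi_k\ge\mu$ and $\theta^k\ge\theta^k(z)+\mu$ for all $k\le m$. Then every solution from $z$ hits any given compact $\Gamma\subset\Delta$ with $|\Gamma|\ge|\Delta|/3$ before leaving $B_K$, with probability at least $c$.*

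*Suppose also that the rank is at least $2$, that $D(0)\le1/\mu$, and that $D\ge\mu$ at $z$ and on $\Delta$. Then we may further require $D\ge c$ along the way.*

*Proof.* We prescribe finitely many moves, each with conditional probability bounded below. First leave the faces by Lemma 3.1(b), moving much less than $\mu$. Off the faces $\theta$ is constant, and the slices of $G\cap B_K$ are convex up to an error $O(\eta K)$. The support theorem therefore lets us lead $X$ along segments inside a slice.

Next we set $\theta^1,\dots,\theta^m$ in turn. Let $p_k(\theta^1,\dots,\theta^k)$ be the relative measure of the corresponding section of $\Gamma$ in that of $\Delta$. Suppose that the values already set give $p_{k-1}\ge2^{-k-1}$, which is true for $k=1$. Then
$$E=\{\theta^k:p_k\ge2^{-k-2}\}$$
is compact and has measure at least $2^{-k-2}\mu$.

Take $K''$ large and then $K'\gg K''$. By A2, the ball of radius $K''$ about $(K'v_k,0)$ meets no face other than $k$. Lead $Z$ to a point within $C(\mu)$ of its center where $0<\psi_k<1$, and restart time there. Define:

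- $T$, the first time that $\theta^k\in E$ and $\psi_k(Z)\ge1$;
- $T'$, the time at which $\theta^k$ reaches the top of its range in $\Delta$;
- $T''$, the exit time from the ball.

Since $\psi_k(Z)\,d\theta^k=0$, we have $d(\varphi(\theta^k)\psi_k(Z))=\varphi(\theta^k)\,d\psi_k(Z)$ for $\varphi\in C^1$. A monotone class argument gives
$$1_E(\theta^k_t)\,\psi_k(Z_t)=\int_0^t1_E(\theta^k)\,d\psi_k(Z).$$
The left side is at most $1$ until $T$, and it vanishes at $T'$. Also $\mathbf R_{kk}\ge c$. With $p=\mathbb P(T\wedge T''\le T')$, taking expectations at $T\wedge T'\wedge T''$ gives
$$p\ge c|E|(1-p)-C\eta K''^2 .$$
So $p\ge c(\mu)$ once $\eta$ is small, with $c(\mu)$ independent of $K''$.

The constraint $\psi_k(Z)\ge0$ forces $\theta^k$ to compensate the running minimum of the martingale part of $\psi_k(Z)$. Thus $T'\wedge T''$ is tight, uniformly in $K''$. By Lemma 3.1(a), $\mathbb P(T''\le T')\le c(\mu)/2$ for large $K''$. With probability at least $c(\mu)/2$, the process is therefore off the faces again with $\theta^k\in E$ and the other fuel coordinates unchanged.

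Finally, lead $X$ to the slice of $\Delta$ and apply the Krylov–Safonov estimate.

For the last assertion, let $m\ge1$. Then $D$ is bounded below during the first move and away from the faces. Near $(K'v_k,0)$ another wall is large, by A2. If $m=0$, lead $X$ around the common zero set of two walls with independent normals. ∎

### 3.3. Potentials

**Definition 3.3.** Let $U$ be open and $f$ Lipschitz. A locally bounded, universally measurable function $u$ on $G\cap U$ is a *potential with source $f$* if the following holds. For every open $V\Subset U$, every $z\in G\cap V$ and every $\epsilon>0$, some solution from $z$ satisfies
$$\Big|\mathbb E\Big[u(Z_T)+\int_0^Tf(Z_t)\,dt\Big]-u(z)\Big|\le\epsilon,$$
where $T$ is the exit time from $V$. The potential is *normalized* if $|u|$, $|f|$ and $\operatorname{Lip}f$ are at most $1$.

Define
$$Q_\rho(z)=\{z'\in G:\ |z'-z|\le\rho,\ \theta^k(z')=\theta^k(z)\text{ whenever }\psi_k(z)>\rho\}.$$

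**Lemma 3.4.** *There is $\alpha_0\in(0,1)$ such that every normalized potential of a flat system on $B_1$ satisfies $\operatorname{osc}_{Q_\rho(z)}u\le C\rho^{\alpha_0}$ for $z\in G\cap B_{3/4}$. Also, a solution started on face $k$ increases $\theta^k$ immediately.*

*Proof.* Take $K$ large. Among the scales $\rho=K^{-j}$, all but a bounded number have no value $\psi_k(z)$, $k\le m$, in $(\rho,K^2\rho]$.

At such a scale, delete the faces with $\psi_k(z)>\rho$ and blow up at $z$ by $\rho$. Apply Lemma 3.2 to a unit cube centered at $(C\nu,3,\dots,3)$. On half of this cube, $u$ lies on one side of the midpoint of its range over $Q_{K\rho}(z)$. Choosing $\Gamma$ in that half gives
$$\operatorname{osc}_{Q_\rho(z)}u\le(1-c)\operatorname{osc}_{Q_{K\rho}(z)}u+C\rho^2 .$$
Iteration proves the first claim.

If $\psi_k(z)=0$, then at each of these scales $\theta^k$ increases with conditional probability at least $c$. This proves the second claim. ∎

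Thus potentials are Hölder continuous in $x$, but in $\theta^k$ only near face $k$. The central estimate is the following.

**Proposition 3.5 (Stability).** *For every cone there are $\eta,r_0,\alpha,C>0$ with the following property. Let $\mathbf S,\mathbf S'$ be $\eta$-flat on $B_1$. Suppose that their data differ by at most $\delta\ge0$ in the supremum norm, and that $0\in G'\subset G$. Let $u$ be a normalized potential of $\mathbf S$ on $B_1$, and let $Z$ be any solution of $\mathbf S'$ from $0$. Then*
$$\Big|\mathbb E\Big[u(Z_\tau)+\int_0^\tau f(Z_t)\,dt\Big]-u(0)\Big|\le C\delta^\alpha\tag{3.1}$$
*for every stopping time $\tau$ not exceeding the exit time from $B_{r_0}$.*

**Lemma 3.6.** *If Proposition 3.5 holds for a cone, then its flat systems are locally unique in law.*

*Proof.* Place the given point at the origin. For small $r$, put
$$\chi=r^2-|x|^2-\sum_k\theta^k,\qquad U=\{\chi>0,\ \theta^k>-r^2\text{ for all }k\}.$$
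In $U$ all pushes decrease $\chi$. So the exit time $T$ from $U$ satisfies $\mathbb ET\le C\chi(Z_0)$.

For Lipschitz $f$, let $u(z)$ be the supremum of $\mathbb E\int_0^Tf(Z_t)\,dt$ over all solutions from $z$. The sets of solution laws are nonempty, have a Borel graph, and are stable under conditioning and concatenation. The dynamic programming principle [19, Theorem 2.3] therefore shows that $u$ is a potential on $U$. Moreover $|u|\le C\chi$.

Apply (3.1) with $\delta=0$ in successive small balls until $\chi(Z)=\epsilon$, and let $\epsilon\to0$. This gives $u(z)=\mathbb E\int_0^Tf(Z_t)\,dt$ for *every* solution. All solutions thus have the same bounded Green operator $\mathcal G$.

Conditioning gives $\mathbb E\int_0^Tt^nf(Z_t)\,dt=n!\,\mathcal G^{n+1}f(z)$. These moments determine the one-dimensional laws of the killed process from every starting point. Hence they determine its law [10, Theorem 4.4.2]. ∎

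*Proof of Theorem 2.2, given Proposition 3.5.* Near $p\in G$, delete the inactive walls. On a small ball, every nearby slice is flat with respect to the cone obtained by linearizing at $p$. Lemmas 3.1(d) and 3.6 give local existence and uniqueness. Standard localization [10, Section 4.6] gives the theorem. ∎

We prove Proposition 3.5 by induction on $L$. We may assume that $\delta$ is small.

## 4. Stability for Cones of Rank at Most One

By A2, either $m=0$ and all interfaces are parallel, or $m=L=1$.

### 4.1. Parallel interfaces

This case includes $L=0$. Take the common normal as the first coordinate axis. In a cylinder of radius $r$, each interface of a flat system lies in a slab of width $C\eta r$. So the mean oscillation of $\Sigma$ in the other variables is at most $C\eta$.

For such coefficients, with $\eta$ small, Kim and Krylov prove $W^{2,p}$ solvability and estimates for any fixed $p>2$ [17, Theorem 2.4 and Remark 2.3 of the arXiv version]. By Lemma 3.4, $u$ is continuous. Solve the Dirichlet problem in $B_{2/3}$ with source $f$ and boundary values $u$. The Itô–Krylov formula, which holds along every solution, identifies the result with $u$. Hence $\|\nabla^2u\|_{L^{2d}(B_{1/2})}\le C$.

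The sign patterns of the two systems differ on a set of measure $O(\delta)$. Apply the Itô–Krylov formula along $Z$, together with Krylov's bound $\mathbb E\int_0^\tau|\varphi(Z_t)|\,dt\le C\|\varphi\|_{L^d}$. With $r_0=1/4$, the left side of (3.1) is at most
$$C\|\Sigma-\Sigma'\|_{L^{2d}}\|\nabla^2u\|_{L^{2d}}\le C\delta^{1/(2d)}.$$

### 4.2. One face

If the face of $\mathbf S'$ misses $B_{1/2}$, Section 4.1 applies. Otherwise we couple the two systems so that their fuel agrees exactly. Take $r_0=1/8$.

For each system put $\lambda=\psi_1/\mathbf R_{11}$, so that $\nabla\lambda\cdot(r_1,1)=1$ on the face. Complete $(\lambda,\theta)$ to a coordinate system by $d-1$ linear functions $x'$ of $x$. Run a solution in the clock $\langle\lambda(Z)\rangle$, and remove its drift by Girsanov's theorem. For a Brownian motion $\tilde B$ under the new measure,
$$d\lambda=d\tilde B^1+d\theta,\qquad dx'=\Phi(Z)\,d\tilde B+\Psi(Z)\,d\theta .\tag{4.1}$$
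The original clock is $\int\Theta(Z)\,ds$. The density of the original measure is the stochastic exponential of $\int H(Z)\,d\tilde B$. The functions $\Phi,\Psi,\Theta,H$ are bounded and Lipschitz. By interpolation, those of the two systems differ by $O(\delta^{1/4})$.

The first equation in (4.1) is Skorokhod's, and the second has a pathwise unique solution. So $\mathbf S$ is unique in law. By the strong Markov property, the identity in Definition 3.3 holds exactly at stopping times along its solutions.

Given the solution $Z$ of $\mathbf S'$, solve the second equation with the coefficients of $\mathbf S$, the same initial $x'$, and the same $(\tilde B,\lambda,\theta)$. Stop at $\tau$, at the new time $T$, or when the two paths are $1/4$ apart. By Gronwall's inequality in the clock $s+\theta_s$, the paths, clocks and densities differ by at most $Ce^{CT}\delta^{1/4}$ in $L^2$.

The paths have the same $\theta$, so Lemma 3.4 compares the values of $u$ along them. With Lemma 3.1(c), the left side of (3.1) is at most
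$$Ce^{CT}\delta^{\alpha_0/4}+Ce^{-cT}.$$
Take $T$ to be a small multiple of $\log(1/\delta)$.

## 5. Stability for Cones of Rank at Least Two

Assume Proposition 3.5 for all cones with fewer walls. Let $\mathcal E$ be the *edge* $\{D=0\}$ of the cone. It is a linear subspace contained in every wall. Write $T_{\mathcal E}$, $T_k$ and $\tau_\rho$ for the hitting times of $\mathcal E$, of face $k$, and of $\{D=\rho\}$.

For a small $c_1$ and any flat system, $D$ stays within a factor $2$ of $D(z)$ on $B(z,2c_1D(z))$, and one wall can be deleted there. So (3.1), rescaled, is available on $B(z,c_1D(z))$, up to the exit time from a smaller ball $B(z,c_0D(z))$.

By Lemma 3.6, the solution of the cone is unique in law until $T_{\mathcal E}$. This law is invariant under scaling and under translation along $\mathcal E$.

The plan is to find exponents $\gamma<\beta$ with two properties. A solution makes about $\epsilon^{-\gamma}$ excursions of size $\epsilon$ from the edge, and a potential varies by $O(\epsilon^\beta)$ at the start of each.

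### 5.1. Shifting one fuel coordinate

Fix a face $k$ and let $\zeta=\delta(\nu,\pm e_k)$ with $0<\delta\le1$. Then $G+\zeta\subset G$.

Let $Z$ start from $z$ with $D(z)>0$, and let $T$ be a stopping time. Put $t_0=0$ and $D_i=D(Z_{t_i})$. Let $t_{i+1}$ be the next exit time from $B(Z_{t_i},c_0D_i)$, capped at $T\wedge T_k$. Let $\mathcal N$ be the first $i$ with $t_i=T\wedge T_k$. Note that $D_i\ge2^{-i}D(z)$.

**Lemma 5.1.** *Let $u$ be bounded. Suppose that, until $T$, the system is flat on $B(Z_t,CD(Z_t)+C\delta)$ and $u$ is a potential with source $f$ on $B(Z_t,2c_1D(Z_t))$. Let $U_i$ bound $|u|+D_i^2|f|+D_i^3\operatorname{Lip}f$ on $G\cap B(Z_{t_i},2c_1D_i+|\zeta|)$. Then $\mathbb P(\mathcal N>n)\le Ce^{-cn}$. For all sufficiently small $\alpha>0$,*
$$|u(z+\zeta)-u(z)|\le C\,\mathbb E\sum_{i\le\mathcal N}\Big(\frac{\delta}{D_i}\Big)^{\alpha}U_i+\mathbb E\big[|u(Z_T+\zeta)-u(Z_T)|;\,T<T_k\big].\tag{5.1}$$

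*Proof.* Blow up at $Z_{t_i}$ by $D_i$. By Lemma 3.2, with probability at least $c$ the process increases $\theta^k$ while staying in $B_K\cap\{D\ge c\}$. By Lemma 3.1, the number of steps before it leaves that set has bounded mean. So $T\wedge T_k$ occurs within a fixed number of further steps with probability bounded below. This gives the tail of $\mathcal N$.

Put $w=u(\cdot+\zeta)-u$. The function $u(\cdot+\zeta)$ is a potential of the translated system, whose domain contains $G$. After the blow-up, that system is within $C\delta/D_i$ of the original one.

If $|\zeta|\le c_0D_i$, apply the induction hypothesis to both potentials. It gives
$$\big|\mathbb E[w(Z_{t_{i+1}})\mid\mathcal F_{t_i}]-w(Z_{t_i})\big|\le C(\delta/D_i)^\alpha U_i .$$
At the first $i$ with $|\zeta|>c_0D_i$, stop and use $|w|\le2U_i$. If $T_k$ is reached first, Lemma 3.4 bounds $|w(Z_{T_k})|$ by $C(\delta/D_{\mathcal N})^\alpha U_{\mathcal N}$. Summing gives (5.1). ∎

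Two nearby points of $G$ are joined by at most $m$ such shifts and one move in $x$, each bounded by a constant times their distance. So (5.1) and Lemma 3.4 control increments in all directions. If $m=0$, Lemma 3.4 alone does so.

### 5.2. Escaping from the edge

In this subsection and the next, the system is the cone. For $R\ge1$, let $\overline s(R)$ and $\underline s(R)$ be the supremum and infimum of $\mathbb P_z(\tau_R<T_{\mathcal E})$ over $z\in G$ with $D(z)=1$. This set is compact modulo $\mathcal E$.

The function $\overline s$ is submultiplicative. The function $\underline s$ is supermultiplicative, and it is positive by Lemma 3.2. Hence there are $0\le\gamma_0\le\gamma<\infty$ with
$$\overline s(R)=R^{-\gamma_0+o(1)}\ge R^{-\gamma_0},\qquad \underline s(R)=R^{-\gamma+o(1)}\le R^{-\gamma}.\tag{5.2}$$

**Lemma 5.2.** *Either $\gamma=0$, or $0<\gamma<1$ and*
$$cR^{-\gamma}\le\underline s(R)\le\overline s(R)\le CR^{-\gamma}.\tag{5.3}$$

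*Proof.* Assume $\gamma>0$.

**Step 1: the edge is hit.** Choose a compact set of representatives of $G\cap\{D=1\}$. Choose a cube $\Delta$ to which both parts of Lemma 3.2 apply from all of them, and on which every $\theta^k$ is positive.

If $\mathbb P_z(T_{\mathcal E}<\infty)=0$ on half of $\Delta$, then Lemma 3.2 gives $\inf\underline s>0$, contrary to $\gamma>0$. So this probability is positive on half of $\Delta$. This has two consequences. First, Lemma 3.2 gives $\overline s(R)<1$ for some $R$, so $\gamma_0>0$. Second, since $\theta$ is nondecreasing,
$$\mathcal E\text{ contains a vector whose }\theta\text{-coordinates are all positive.}\tag{5.4}$$

**Step 2: a continuous escape function.** Let $\varphi(t)=\min\{(t-1)^+,1\}$ and
$$h(z)=\mathbb E_z\,\varphi\Big(\sup_{t\le T_{\mathcal E}}D(Z_t)\Big).$$
We claim that $h$ is continuous. If $z_n\to z$, the solutions converge along subsequences to a solution from $z$, whose law is determined until $T_{\mathcal E}$. The supremum is lower semicontinuous in the path.

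If the limit path hits $\mathcal E$, the approximating paths enter $\{D\le\epsilon\}$ no later. From there they return to $\{D=1\}$ before $T_{\mathcal E}$ with probability at most $\overline s(1/\epsilon)$, which tends to $0$. If the limit path never hits $\mathcal E$, its supremum is infinite by Lemma 3.1(c). This proves upper semicontinuity, and the claim.

The function $h(\cdot/R)$ is a potential with zero source on $\{0<D<R\}$. There it lies between $\mathbb P_z(\tau_{2R}<T_{\mathcal E})$ and $\mathbb P_z(\tau_R<T_{\mathcal E})$.

**Step 3: Harnack's inequality at good radii.** Take $\alpha<\gamma_0$ small and put $\kappa=\gamma_0+\alpha/2$. Call $R$ *good* if
$$t^\kappa\,\overline s(t)\le2R^\kappa\,\overline s(R)\qquad\text{for all }1\le t\le R.$$
For large good $R$, let $u_R=h(\cdot/R)/\overline s(R)$. Then $u_R\le2(1+D)^\kappa$, and the supremum of $u_R$ on $\{D=1\}$ is at least $\underline s(2)$.

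Apply (5.1) with $T=\tau_{R/4}$ and $1/2\le D(z)\le2$. Let $D^*=\sup_{t\le T_k}D(Z_t)$. Since $T_k\le T_{\mathcal E}$, the variable $D^*$ has bounded moments of every order below $\gamma_0$. The sum in (5.1) is at most
$$C\delta^\alpha(\mathcal N+1)\big(2^{\alpha\mathcal N}+(D^*)^{\kappa-\alpha}\big).$$
Its mean is $O(\delta^\alpha)$ by Hölder's inequality, because $\kappa-\alpha<\gamma_0$. This is where the rate in Proposition 3.5 is needed.

The last term of (5.1) is at most $\overline s(R/8)/\overline s(R)\le1/\underline s(8)$ times a modulus of continuity of $h$ near $\{D=1/4\}$, evaluated at $C\delta$. Thus the functions $u_R$ are equicontinuous near $\{D=1\}$.

It follows that $u_R\ge c$ on a cube of fixed size, at a fixed distance from the faces, near some point of $\{D=1\}$. By (5.4), we can translate this cube along $\mathcal E$ until its fuel coordinates exceed those of all our representatives. Lemma 3.2 then gives $u_R\ge c$ on all of $\{D=1\}$. Hence
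$$\underline s(R)\ge c\,\overline s(R)\qquad\text{for good }R.\tag{5.5}$$
For bounded $R$ this inequality is trivial.

**Step 4: all radii.** Given $R$, choose $R'\le R$ at which $t^\kappa\overline s(t)$ is at least half of its supremum over $[1,R]$. Then $R'$ is good. Since $\kappa>\gamma_0$, we have $R'\to\infty$ as $R\to\infty$. So (5.2) and (5.5) give $\gamma=\gamma_0<\kappa$. Consequently
$$\underline s(R)\ge\underline s(R/R')\,\underline s(R')\ge c\,(R'/R)^\kappa\,\overline s(R')\ge c\,\overline s(R).$$
With (5.2), this proves (5.3).

**Step 5: $\gamma<1$.** If $m\ge1$, choose $w>0$ with $\mathbf R^{\mathsf T}w>0$ and let $\psi^*=\sum_kw_k\psi_k$. If $m=0$, let $\psi^*=|\psi_1|$. In both cases $0\le\psi^*\le CD$, and $\psi^*(Z)$ is a submartingale.

For a fixed large $K$, starting from $\{D=\rho\}$, its compensator gains at least $c\rho$ in mean before $\tau_{K\rho}\wedge T_{\mathcal E}$. Indeed, Lemma 3.2 makes the process spend fuel in the first case, and cross $\{\psi_1=0\}$ away from $\mathcal E$ in the second. Therefore
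$$CK^n\,\overline s(K^n)\ge c\sum_{j<n}K^j\,\underline s(K^j).$$
By (5.3), this is impossible for large $n$ if $\gamma\ge1$. ∎

### 5.3. Uniqueness for the cone

**Lemma 5.3.** *Suppose $\gamma>0$, and let $H_R(z)=\mathbb P_z(\tau_R<T_{\mathcal E})$. There is $\beta_1\in(\gamma,1)$ with the following properties.*

*(a) Let $F$ be bounded, Borel and invariant along $\mathcal E$, and let $v(z)=\mathbb E_z[F(Z_{\tau_R});\tau_R<T_{\mathcal E}]$. For $\rho\le R$,*
$$\operatorname{osc}_{\{0<D\le\rho\}}(v/H_R)\le C(\rho/R)^{\beta_1-\gamma}\sup|F| .$$

*(b) $\mathbb P_z(\tau_R<T_k)\le C(D(z)/R)^{\beta_1}$ for every face $k$ and $D(z)\le R$.*

*(c) The solution of the cone is unique in law for all time.*

*Proof.* By (5.3), $H_R$ is comparable to $(D/R)^\gamma$. Let $\Delta$ be the cube of Step 1. Take $K$ so large that the steering to $\Delta$ stays in $\{D<K\}$.

(a) Suppose $p\le v/H_R\le q$ on $\{0<D\le K\rho\}$, where $K\rho\le R$. One of the nonnegative functions $v-pH_R$ and $qH_R-v$ is at least $(q-p)H_R/2$ on half of $\rho\Delta$. By Lemma 3.2, it is at least $c(q-p)H_R$ on $\{D=\rho\}$. By the strong Markov property, the same holds on $\{D\le\rho\}$. So the oscillation contracts by a factor $1-c$, and we iterate.

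(b) Suppose $\mathbb P_\cdot(\tau_R<T_k)\le qH_R$ on $\{D\le K\rho\}$. Start from a representative point with $D=\rho$, and stop at $\rho\Delta\cup\mathcal E\cup\{D=K\rho\}$. The paths that stop in $\rho\Delta$ have touched face $k$, and they carry a fraction at least $c$ of $H_R$. So $q$ improves to $(1-c)q$ on $\{D\le\rho\}$, and we iterate.

(c) Take any solution from a point of $\mathcal E$. Let $s_1<s_2<\cdots$ be the successive times at which $D$ first reaches $\epsilon$ after a visit to $\mathcal E$. With $R=1$,
$$\mathbb EF(Z_{\tau_1})=\mathbb E\sum_{s_i<\tau_1}v(Z_{s_i}),\qquad 1=\mathbb E\sum_{s_i<\tau_1}H_1(Z_{s_i}).$$
By (a), $\mathbb EF(Z_{\tau_1})=\lim_{D\to0}v/H_1$. So the law of $Z_{\tau_1}$ modulo $\mathcal E$ does not depend on the solution. By scaling, neither does that of $Z_{\tau_\epsilon}$.

The increment paths from each $s_i$ to the next visit to $\mathcal E$ are therefore i.i.d., with a law that does not depend on the solution. The second identity shows that the remaining pieces before $\tau_1$ number $O(\epsilon^{-\gamma})$ in mean. By Lemma 3.1, their total duration has mean $O(\epsilon^{2-\gamma})$ and the sum of their diameters has mean $O(\epsilon^{1-\gamma})$. The same holds before any $\tau_R$.

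Since $\gamma<1$, the concatenation of the i.i.d. pieces converges to $Z$ locally uniformly in probability. This determines the law of $Z$. ∎

### 5.4. Regularity at the edge

**Lemma 5.4.** *There is $\beta\in(\gamma,1)$ such that every normalized potential of a flat system on $B_1$ satisfies*
$$\operatorname{osc}_{G\cap B(q,\rho)}u\le C\rho^\beta\qquad\text{for }q\in G\cap B_{1/2},\ \rho\ge D(q).\tag{5.6}$$

*Proof.* If $\gamma=0$, this is Lemma 3.4. Otherwise fix $\gamma<\beta<\beta_2<\beta_1$.

**Step 1: every face is touched soon.** Let the system be flat on $B_R$, with $D(0)\le\eta$. We claim that solutions from $B_2$ satisfy
$$\mathbb P(Z\text{ leaves }B_t\text{ before }T_k)\le Ct^{-\beta_2},\qquad 1\le t\le R.\tag{5.7}$$

Consider first the cone. By Lemma 3.1, the displacement before $\tau_\rho$, divided by $\rho$, has all moments bounded. Use this and Lemma 5.3(b) with $\rho=\Lambda^{1-\epsilon}$, where $(1-\epsilon)\beta_1>\beta_2$. Recall also that $\theta^k$ increases immediately after $T_k$. For a large fixed $\Lambda$, a solution from $\overline B_2$ then leaves $B_{2\Lambda}$ with $\theta^k$ unchanged with probability at most $\Lambda^{-\beta_2}/2$.

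This event is closed in path space. By Lemma 3.1(d), its probability is at most $\Lambda^{-\beta_2}$ for flat systems with $D(0)\le\eta$, once $\eta$ is small. Iterating over the scales $\Lambda^j$ gives (5.7).

**Step 2: continuity in all variables.** For such a system, let $u$ be a potential on $B_R$ with
$$|u|\le(1+|z|)^\beta,\qquad |f|\le R^{\beta-2},\qquad \operatorname{Lip}f\le R^{\beta-3}.$$
We claim that, for some $\alpha_1>0$,
$$|u(z)-u(z')|\le C|z-z'|^{\alpha_1}+CR^{\beta-\beta_2},\qquad z,z'\in G\cap B_1.\tag{5.8}$$

It suffices to treat large $R$ and a small shift $\zeta$ as in Section 5.1. If $D(z)\le\sqrt\delta$, use Lemma 3.4. Otherwise use (5.1), with $T$ the exit time from $B_{cR}$. Writing $Z^*=\sup_{t\le T\wedge T_k}|Z_t|$, we obtain the bound
$$C\delta^{\alpha/2}\,\mathbb E\big[(\mathcal N+1)2^{\alpha\mathcal N}(1+Z^*)^\beta\big]+CR^{\beta-\beta_2}.$$
For small $\alpha$, the expectation is bounded by (5.7) and Hölder's inequality. This proves (5.8).

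**Step 3: a Liouville theorem.** Let $v$ be a continuous potential of the cone on the whole space, with zero source and $|v|\le C(1+|z|)^\beta$. We show that $v$ is constant.

By Lemma 5.3(c), such potentials form a vector space that is invariant under translation along $\mathcal E$. Fix $\zeta\in\mathcal E$, and rescale (5.8) with $R\to\infty$. If a potential has growth exponent $\kappa\in[0,\beta]$, its difference in the direction $\zeta$ has growth exponent $\kappa-\alpha_1$.

Some iterated difference of $v$ therefore tends to zero at infinity. It vanishes, by the mean value property on large balls. So $n\mapsto v(z+n\zeta)$ is a polynomial of sublinear growth, and $v$ is invariant along $\mathcal E$.

Subtract a constant so that $v=0$ on $\mathcal E$. Since $\mathbb E_0v(Z_{\tau_\rho})=0$, the function $v$ takes both a nonnegative and a nonpositive value on $\{D=\rho\}$. Lemma 5.3(a) then gives $|v|\le C(\rho/R)^{\beta_1}R^\beta$ there. Letting $R\to\infty$ shows that $v=0$.

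**Step 4: blow-up.** It is enough to prove (5.6) for $\rho\ge KD(q)$, for some constant $K$. Suppose this fails for all choices of the constants. Then there are $(1/n)$-flat systems, normalized potentials $u_n$, points $q_n$, and positive radii $\rho_n'\ge nD(q_n)$ such that
$$A_n=\sup_{\rho\ge\rho_n'}\rho^{-\beta}\operatorname{osc}_{B(q_n,\rho)}u_n\to\infty .$$
Choose $\rho_n\ge\rho_n'$ attaining at least half of the supremum. Then $\rho_n\to0$, and the blow-ups at $q_n$ by $\rho_n$ converge to the cone. Put
$$v_n=\frac{u_n(q_n+\rho_n\,\cdot)-u_n(q_n)}{A_n\rho_n^\beta}.$$
These functions satisfy the hypotheses of Step 2 with $R=1/(2\rho_n)$, and $\operatorname{osc}_{B_1}v_n\ge1/2$. By (5.8) at each fixed scale, a subsequence converges locally uniformly to a continuous nonconstant $v$ with $|v|\le(1+|z|)^\beta$.

By Lemmas 3.1(d) and 5.3(c), solutions of the blown-up systems converge in law to those of the cone. For each $z$, the exit time $T^R$ from $B_R$ is $\mathbb P_z$-almost surely continuous in the path for all but countably many $R$. For those $R$ we obtain $v(z)=\mathbb E_zv(Z_{T^R})$.

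Averaging over $R$ and using the strong Markov property shows that $v$ is a potential with zero source. This contradicts Step 3. ∎

### 5.5. Proof of Proposition 3.5

Fix $\gamma'\in(\gamma,\beta)$ and $\Lambda>1$ with $\underline s(2\Lambda)>\Lambda^{-\gamma'}$. We claim that, if $\eta$ is small, every solution of an $\eta$-flat system started in $B_{1/2}$ with $0<D=\rho\le\eta$ satisfies
$$\mathbb P(\tau_{\Lambda\rho}<\tau_{\eta\rho})\ge\Lambda^{-\gamma'}.\tag{5.9}$$

Otherwise, blow up a sequence of counterexamples at their starting points by $\rho$, with $\eta\to0$. The limit has affine walls and $D(0)=1$. Either these walls have no common zero, or the limit is a translate of the cone. In both cases $D$ exceeds $\Lambda$ before vanishing with probability at least $\underline s(2\Lambda)$. On this event the approximating paths eventually satisfy the event in (5.9). This is a contradiction.

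Now let $\mathbf S,\mathbf S',u,Z,\tau$ be as in the proposition, and let $D$ refer to $\mathbf S'$. Fix $\eta$ and take $r_0\ll\eta$. Let $\epsilon$ be small, with $\delta\le c\eta\epsilon$. Divide $[0,\tau]$ into steps of two kinds.

- From a point with $D\le\eta\epsilon$, take an *inner step*, which lasts until $D=\epsilon$.
- From any other point, take an *outer step*, which lasts until the exit from a ball of radius $c\eta\epsilon$.

If an inner step occurs, then $D<\eta$ throughout $B_{r_0}$. Iterating (5.9) shows that each inner step is the last with conditional probability at least $c\epsilon^{\gamma'}$. So the mean number of inner steps is $O(\epsilon^{-\gamma'})$.

An inner step has mean duration $O(\epsilon^2)$ and mean diameter $O(\epsilon)$. By (5.6), it changes $u(Z)+\int f(Z)\,dt$ by $O(\epsilon^\beta)$ in mean.

By Lemma 3.1, the mean number of outer steps is $O(\epsilon^{-2})$. During each of them the same wall can be deleted from both systems. By the induction hypothesis, each has conditional mean error $O((\delta/\epsilon)^\alpha)$.

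The left side of (3.1) is therefore at most
$$C\epsilon^{\beta-\gamma'}+C\epsilon^{-2}(\delta/\epsilon)^\alpha .$$
Take $\epsilon$ to be a small power of $\delta$, or let $\epsilon\to0$ if $\delta=0$. This completes the induction and the proof of Theorem 2.2. ∎

## 6. The Games $C_p$, $C_d$ and $C$

### 6.1. Proof of Theorem 2.3

**Step 1: change of variables.** Consider the players who have fuel, until one of them runs out. Give player $i$ two faces, indexed by $s=\pm$, and put $d\theta^{i,s}=d\xi^{i,-s}/\bar Y^i$. Then (2.1) gives
$$Y^j=Y_0^j\exp\Big(-\sum_ia_{ij}(\theta^{i,+}+\theta^{i,-})\Big).$$
So (2.1)–(2.2) is equivalent to the system with
$$\psi_{i,s}=g_i(\bar Y^i)-s\tilde x^i,\qquad r_{i,s}=-s\bar Y^ie_i ,$$
and with the interfaces of H2. If the volatilities are equal, no interfaces are needed, because the drift may be Borel. Condition A1 is clear.

**Step 2: condition A3.** At most one face of each player is active. Let $P_{ii}=1$ and $P_{ij}=-1/(N-1)$ for $j\ne i$. For active faces with signs $s_i$,
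$$\mathbf R_{ij}=s_is_jP_{ij}\bar Y^j+|g_i'(\bar Y^i)|\sum_la_{il}a_{jl}Y^l .$$
For any set $J$ of active faces and any $i\in J$,
$$\sum_{j\in J}\frac{\mathbf R_{ij}}{\bar Y^j}\ge1-\frac{|J|-1}{N-1}+|g_i'(\bar Y^i)|>0 .$$
This proves A3 on every network.

**Step 3: condition A2.** The only linear relation among the $\tilde x^i$ is $\sum_i\tilde x^i=0$. So the face conditions in A2 hold when fewer than $N$ faces are active. When $N$ are active, they hold for face $k$ exactly when the other signs are not all equal. Hence they hold outside $\mathcal V$. By H2, a generic perturbation of $v_k$ within its hyperplane also satisfies the interface conditions.

Theorem 2.2 now applies until $T_{\mathcal V}$ or until some $\theta^{i,s}$ explodes. The first explosion occurs exactly when a player first runs out of fuel. The total control is bounded by the total fuel, so $(X,Y,\xi)$ has a limit at that time. Restart there without the faces of the exhausted players. There are at most $N$ restarts. This proves existence and uniqueness up to $T_{\mathcal V}$.

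**Step 4: the set $\mathcal V$.** At a point of $\mathcal V$, some $k$ satisfies $g_k(\bar Y^k)=\sum_{j\ne k}g_j(\bar Y^j)$. This is impossible in cases (a) and (b).

In case (c), remove the drift by Girsanov's theorem. Localize near the part of $\mathcal V$ where the players $j\ne k$ all have sign $s$. Put
$$\phi_j=g_j(\bar Y^j)-s\tilde X^j\ge0,\qquad V=\sum_{j\ne k}\phi_j^2+\Big(\sum_{j\ne k}\phi_j\Big)^2 .$$
Fuel consumption and pushes by player $k$ do not decrease any $\phi_j$. The displacement caused by a push of player $j\ne k$ changes $V$ at rate $2N\phi_j/(N-1)$, which is zero when she pushes. So the controls never decrease $V$.

Moreover, $V=|\tilde X-p|^2$, where $p^j=sg_j(\bar Y^j)$ for $j\ne k$ and $\sum_ip^i=0$. Up to a common factor, the covariance of $\tilde X$ has trace $(1-\frac1N)\sum_j\sigma_j^2$ and top eigenvalue at most $\max_j\sigma_j^2$.

By Itô's formula and (c), $\log V$ is a continuous local submartingale until $V$ vanishes. Such a process cannot tend to $-\infty$. Since $V=0$ on this part of $\mathcal V$, the latter is not reached. ∎

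*The rank functions of Section 2.* Their orderings are determined by functions of the form $\tilde x^i\pm\tilde x^j$ plus a function of $y$. For $|\tilde x^i|-g_i(\bar y^i)$ we also need the functions $\tilde x^i$, whose zero sets miss the faces of player $i$. The gradient of $\tilde x^i\pm\tilde x^j$ is never zero. It is parallel to some $\nabla\tilde x^k$ only when $N=3$ and the sign is $+$. In that case the wall $\tilde x^i+\tilde x^j=0$ equals $\{\tilde x^k=0\}$ and misses the faces of player $k$. This verifies H2 in the cases listed.

### 6.2. Proof of Proposition 2.4

Let $\omega=\tan(\pi/8)$ and
$$\psi_1=x^1,\quad\psi_2=x^2,\quad\psi_3=x^1+x^2-\theta^3,\qquad r_1=(1,-\omega),\quad r_2=(-\omega,1),\quad r_3=(1,1).$$
The rows of $\mathbf R$ are $(1,-\omega,1)$, $(-\omega,1,1)$ and $(1-\omega,1-\omega,1)$. Every principal submatrix has positive row sums, so A3 holds. Reflected Brownian motion in the quadrant, with $\theta^3\equiv0$, is one solution from the origin.

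For a second solution, start from $X_0=(\epsilon,\epsilon)$ and $\theta_0=(0,0,\epsilon)$, using Lemma 3.1(d). Following [25], let $\Phi(x)=|x|^{1/2}\cos(\varphi/2)$, where $\varphi$ is the angle from the diagonal. This function is harmonic, and $\nabla\Phi\cdot r_k=0$ on face $k$ for $k=1,2$. Also $|\nabla\Phi(X)|\le C(\theta^3)^{-1/2}$, because $X^1+X^2\ge\theta^3$.

Let $\tau$ be the hitting time of $\{|x|=1\}$. Itô's formula gives
$$\cos(\pi/8)-C\sqrt\epsilon\le C\,\mathbb E\int_0^\tau(\theta^3)^{-1/2}\,d\theta^3\le2C\,\mathbb E\sqrt{\theta^3_\tau}.$$
We have $\theta^3_\tau\le\sqrt2$. All pushes increase $X^1+X^2$, so $\tau$ is tight as $\epsilon\to0$. Hence there are $t,c>0$ such that $\mathbb P(\theta^3_t\ge c)\ge c$ for all small $\epsilon$.

This event is closed. A weak limit as $\epsilon\to0$ is therefore a solution from the origin in which $\theta^3$ increases with positive probability. ∎

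The third face in this example is redundant at the origin, as one face is at each point of $\mathcal V$. We do not know whether uniqueness can fail for (2.1)–(2.2) after $T_{\mathcal V}$.
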